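# WHAT RANKING CAN REPAIR: FINE-TUNING A WORLD MODEL OVER A FROZEN ENCODER NEEDS A PROJECTIVE PROBE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A latent world model plans by ranking action sequences according to the distance between a predicted latent and an embedded goal. ConTent improves such a planner by freezing the encoder and training the predictor on the ranking itself. We ask which frozen encoders can be repaired in this way. For an unbounded reachable set, the ranking error can be driven to zero exactly when a *projective probe*, a ratio of affine maps with positive denominator, reads the goal from its embedding to arbitrary accuracy. Apart from the sign of the denominator, this remains necessary on an arbitrarily small reachable set. The encoder needs no regularity and may have any width above the task dimension. For Gaussian embeddings the probe must be affine, and in a Gaussian world the best ranking error lies between $(1-R^2)^5/C$ and $\sqrt{(1-R^2)/\pi}$, where $R^2$ is the linear probe score. We also find the exact number of goals at which repair by memorisation becomes impossible. Finally, we show that the standardised ranking loss can prefer a wrong ranking even when the encoder is repairable.

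## 1 INTRODUCTION

Planning by latent distance depends on the geometry of a representation as well as on its content. ConTent (Anonymous, 2026) addresses the content by predicting contact forces, so that a manipulated ball stays decodable. It then freezes the encoder and fine-tunes the predictor to order the planner's candidates by their true distance to the goal. This raises the success rate from 52% to 77%, while further training on the prediction loss does not help. Its authors tentatively attribute the gain to the ball having been retained.

This second stage has an unusual structure. The predictor is no longer tied to the true next latent and may place its outputs anywhere. However, it does not see the goal, and the goal embeddings cannot move. One placement must therefore serve all goals at once. We ask *when such a placement exists*.

Recent experiments point to the same question. Singh (2026) finds latents that a linear probe reads well but that Euclidean distance orders badly. Andreani (2026) adds ranking terms to predictor training, and Mylonas & Spyropoulos (2026) learn the goal cost itself from rankings. On the theory side, Klindt et al. (2026) prove that recovering the state up to a rotation is sufficient for planning. Recovering two point sets from such rankings is the *unfolding* problem of Coombs (1950). The uniqueness theorems we know for ordinal embedding and unfolding compare configurations of equal dimension and conclude that they are similar (Kleindessner & von Luxburg, 2014; Arias-Castro et al., 2023). In ConTent the ball has two position coordinates and the latent has 192, so the question is what the surplus dimensions allow.

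We make three contributions. (i) We show that repair requires a projective probe, and that such a probe with positive denominator suffices. For Gaussian embeddings this makes linear decodability necessary and sufficient, and we give a dimension-free quantitative version. (ii) We determine how many goals can be repaired by memorisation. (iii) We show that the minimisers of the standardised ranking loss rank correctly for few goals and can fail for many.

## 2 PRELIMINARIES

Fix a start state. A *candidate* $a$ is a random action sequence, and $s=s(a)\in\mathbb R^n$ lists the task coordinates it reaches, such as the position of the ball. A *goal* is a random pair $(e,g)$, where $g\in\mathbb R^n$ is the desired position and $e\in\mathbb R^m$ is the frozen embedding of the goal image. The encoder enters only through the law of $(e,g)$.

A *predictor* is any measurable map $a\mapsto w(a)\in\mathbb R^m$, giving the latent at the end of the rollout. The planner's cost and the true cost are

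$$y(a)=\|w(a)-e\|^2,\qquad q_g(s)=\|s-g\|^2 .$$

For two candidates $a,a'$ with outcomes $s,s'$, the *misranking rate* is

$$\mathsf{mis}(w)=\mathbb P\big[(y(a)-y(a'))\,(q_g(s)-q_g(s'))\le 0\big],\qquad \mathsf{mis}^*=\inf_w\mathsf{mis}(w). \tag{1}$$

Since $w$ is unrestricted, the predictor is granted perfect knowledge of the dynamics. Lower bounds on $\mathsf{mis}^*$ therefore apply to every architecture and every fine-tuning loss.

Write $\hat e=(1,e)$ and $\hat g=(1,g)$. A *projective probe* is a matrix $H\in\mathbb R^{(n+1)\times(m+1)}$. With $H\hat e=(c,b)\in\mathbb R\times\mathbb R^n$, it outputs $b/c$. Affine probes are the case $c\equiv1$.

## 3 ANALYSIS

We state the results here and prove them in Appendix A. The following holds throughout.

> **Assumption 1: Candidates and goals**
>
> (i) **Dimensions.** $2\le n<m$.
>
> (ii) **Reachable set.** The law of $s$ is equivalent to Lebesgue measure on a connected open set $\Omega\subseteq\mathbb R^n$.
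>
> (iii) **Sampling.** The candidates $a,a'$ are i.i.d. and independent of the goal.
>
> (iv) **Goal images.** Almost surely, two independent goals with the same $g$ have the same $e$.

Item (iv) holds if $g$ has no atoms, and also for a finite list with one image per position. Whether $\mathsf{mis}^*=0$ is unchanged when the joint law in (iii) is replaced by an equivalent one, so for that question the proposals may adapt to the goal. For the necessary conditions below, (ii) need only hold after conditioning on a set of candidates of positive probability.

> **Definition 1: Repair and probe error**
>
> The encoder is *repairable* if $\mathsf{mis}^*=0$. Charge a probe $\min(1,\|b/c-g\|)$ when $c>0$, and $1$ otherwise. Let $\mathsf{err}_+$ be the infimum over $H$ of the expected charge. Define $\mathsf{err}_\pm$ in the same way with $c\ne0$ in place of $c>0$.

**Which encoders can be repaired.** Suppose $H\hat e=H_1(e-v)$ for some $v\in\mathbb R^m$. Such probes are dense because $m>n$. The standard lift of $s$ to a paraboloid then gives a predictor:

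$$w(a)=v-\tfrac\eta2H_1^\top\big(\|s\|^2,-2s\big),\qquad y(a)=\text{const}(e)+\eta\,c\,\|s-b/c\|^2+O(\eta^2). \tag{2}$$

For small $\eta>0$ and $c>0$, the planner ranks candidates by their distance to the output of the probe. Our main theorem says that every successful repair yields such a probe.

> **Theorem 1: Repair requires a projective probe**
>
> (i) If $\mathsf{err}_+=0$, the encoder is repairable.
>
> (ii) If the encoder is repairable, then $\mathsf{err}_\pm=0$.
>
> (iii) If $\Omega$ is unbounded, the encoder is repairable if and only if $\mathsf{err}_+=0$.

A correct ranking fixes the cost only up to a monotone transformation, which may differ for every goal. However, the costs of all goals span a finite-dimensional space, so they satisfy linear relations. We show that linear relations among radial functions with distinct centres involve only polynomials (Lemma 1). The two leading terms of these polynomials form the probe.

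The condition $n\ge2$ is needed. For $g,s\in(0,1)$, the choice $e=(\cos g,\sin g)$, $w=(\cos s,\sin s)$ ranks perfectly, although $g$ is not a projective function of $e$.

**What Gaussian regularisation adds.** If goals are drawn from the training distribution, SIGReg (Balestriero & LeCun, 2025) aims to make $e$ standard normal. This removes the denominator, for bounded and unbounded $\Omega$ alike.

> **Corollary 1: Gaussian embeddings must be linearly decodable**
>
> If $e$ has a positive density on $\mathbb R^m$, the encoder is repairable if and only if $g$ is almost surely an affine function of $e$.

In particular, an exactly Gaussian goal embedding is never repairable when the goal positions are non-Gaussian, as they are on a bounded board. In a Gaussian world the equivalence is stable.

> **Theorem 2: The linear probe controls the best ranking**
>
> Let $e\sim\mathcal N(0,I_m)$ and $g\sim\mathcal N(0,I_n)$ have any joint law, and let $s\sim\mathcal N(0,I_n)$. Put $1-R^2=\min_A\mathbb E\|g-Ae\|^2/n$. For an absolute constant $C$,
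>
> $$\frac{(1-R^2)^5}{C}\;\le\;\mathsf{mis}^*\;\le\;\sqrt{\frac{1-R^2}{\pi}}. \tag{3}$$

Retention alone therefore does not suffice. Proposition 2 of Anonymous (2026) supplies a bijective encoder $h$ with zero prediction, force and regulariser losses. Multiplying $h$ by $\operatorname{sign}\sin(k\|h\|)$ applies a Gaussian-preserving involution, so these losses stay zero and the ball stays perfectly decodable. By the Riemann–Lebesgue lemma, $R^2\to0$ as $k\to\infty$. In the setting of Theorem 2, every predictor then misranks a fixed fraction of pairs.

**Why the prediction loss asks for more.** With deterministic dynamics, the prediction loss is minimised by the true embedding of the reached state. For one fixed predictor to rank perfectly is a much stronger requirement than repairability.

> **Corollary 2: Exact ranking forces a similarity**
>
> Suppose the goal law has no atoms and $e$ is not confined to an affine hyperplane. If $\mathsf{mis}(w)=0$, then almost surely $w(a)=w_0+\kappa Us(a)$ and $\kappa g=U^\top(e-w_0)$, where $\kappa>0$ and $U^\top U=I_n$.

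Accurate prediction thus ranks perfectly only if the encoder is a scaled isometry of the task coordinates on the reached states. Ranking can undo any invertible linear distortion and ignore all other content of the goal embedding.

**Finitely many goals.** Consider $N$ goals, each of positive probability, as a point of $(\mathbb R^m\times\mathbb R^n)^N$. At a generic such point the embeddings bear no relation to the positions, so any repair is memorisation.

> **Theorem 3: How many goals can be memorised**
>
> Almost every configuration is repairable if $N\le m+1$. The repairable configurations form a Lebesgue-null set if and only if
>
> $$nN\ge(n+1)(m+1). \tag{4}$$

For $m=192$ and $n=2$, almost any 193 goals can be repaired, and from 290 goals onwards almost none can.

## 4 THE RANKING LOSS

We now ask whether the training loss finds a repair when one exists. ConTent uses the pairwise logistic loss of Burges et al. (2005), with costs divided by their standard deviation $\tau$ over the candidates. Its population version, with $\tau$ computed for each goal, is

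$$\mathcal L_{\rm rank}(w)=\mathbb E\Big[\operatorname{softplus}\frac{y(a)-y(a')}{\tau}\;\Big|\;q_g(s)<q_g(s')\Big]. \tag{5}$$

We minimise over predictors with $\mathbb E\|w\|^4<\infty$. We treat $\tau$ as a function of $w$ and read $0/0$ as $0$.

> **Theorem 4: Correct for few goals, biased for many**
>
> (i) Suppose there are at most $m$ goals and their embeddings are affinely independent. Then $\mathcal L_{\rm rank}$ has a minimiser, and every minimiser has $\mathsf{mis}(w)=0$.
>
> (ii) In the setting of Theorem 2, let $R^2=1$, so that $\mathsf{mis}^*=0$. There is a $\delta>0$ such that $\mathcal L_{\rm rank}(w)\le\inf\mathcal L_{\rm rank}+\delta$ implies $\mathsf{mis}(w)\ge\delta$.

Distant candidates inflate $\tau$, so the loss gains by compressing their costs. With few goals this can be done monotonically for each goal. With Gaussian goals, the proof of Corollary 1 shows that a correctly ordered cost must be quadratic, so compression breaks the order.

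Annealing removes this bias. Replace $\tau$ by $\beta\tau$ in the setting of (ii). The loss still dominates $\mathsf{mis}(w)\log2$, and by Lemma 2 its infimum tends to zero as $\beta\downarrow0$.

## 5 DISCUSSION

Fine-tuning over a frozen encoder makes two separate demands on it. The start latent must contain the object, in any form the predictor can use. The goal latent must expose the object to a projective probe, because it enters the cost without passing through anything trainable. A nonlinear probe tests only the first demand.

ConTent is evaluated on 100 episodes per setting with a fixed set of goals, which is below the thresholds of Theorems 3 and 4(i). If those goals are also used in fine-tuning, the gain need not reflect the geometry of their embeddings. Held-out goals and a linear probe would test this. We have run no experiments.

Our results concern population quantities and Euclidean task distances. The positive statements and Theorem 4 use unrestricted predictors. For bounded $\Omega$ and general goal laws, the conditions in Theorem 1(i) and (ii) differ in the sign of the denominator, and we do not characterise the cases in between. We do not claim that the exponent 5 in (3) is optimal.

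## REFERENCES

A. C. Andreani. What do elite plans tell us? Matched controls for visual world-model planning. *arXiv:2612.00814*, 2026.

Anonymous. ConTent: Contact-force prediction for latent world models enhances dynamic manipulation. Submitted to ICLR 2027, 2026.

E. Arias-Castro, C. Berenfeld, and D. Kane. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv preprint, 2023.

R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. *arXiv:2511.08544*, 2025.

C. Burges, T. Shaked, E. Renshaw, A. Lazier, M. Deeds, N. Hamilton, and G. Hullender. Learning to rank using gradient descent. In *ICML*, 2005.

C. H. Coombs. Psychological scaling without a unit of measurement. *Psychological Review*, 57, 1950.

M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. In *COLT*, 2014.

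D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? *arXiv:2605.26379*, 2026.

K. Mylonas and T. Spyropoulos. Learning latent goal costs for visual world-model planning with an expanding curriculum. *arXiv:2611.17529*, 2026.

A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

L. Pirio. Abelian functional equations, planar web geometry and polylogarithms. *Selecta Mathematica*, 11, 2005.

R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

J. Singh. The objective is the bottleneck: Latent world models encode what their planners cannot use. *arXiv:2608.12959*, 2026.

## A PROOFS

For distinct points $g_1,\dots,g_N$, write $q_i=q_{g_i}$ and $I_i=q_i(\Omega\setminus\{g_i\})$. Since $n\ge2$, each $I_i$ is an open interval.

### A.A LINEAR RELATIONS AMONG RADIAL FUNCTIONS

> **Lemma 1: Radial relations are polynomial**
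>
> Let $\varphi_i:I_i\to\mathbb R$ be measurable and locally bounded. If $\sum_{i=1}^N\varphi_i(q_i(s))=0$ for almost every $s\in\Omega$, then each $\varphi_i$ agrees almost everywhere with a polynomial.

The analogous fact for ridge functions is classical (Pinkus, 2015). Turning a functional relation into a differential system and continuing its solutions is a standard technique of web geometry, going back to Abel (see Pirio, 2005). We apply it along complex lines on which every squared distance is affine.

*Proof.* We may assume $N\ge2$. Call $s_0\in\Omega$ generic if it lies on no line through two centres. Each $t\in I_i$ equals $q_i(s_0)$ for some generic $s_0$, because a line meets a sphere in at most two points. It therefore suffices to show that each $\varphi_i$ is polynomial near $q_i(s_0)$ when $s_0$ is generic.

*Step 1: analyticity.* Near $s_0$ each $q_i$ is a submersion. Hence $J_{ik}=\varphi_i^{(k)}\circ q_i$ is a well-defined distribution, and $\nabla J_{ik}=J_{i,k+1}\nabla q_i$. Differentiating the relation $N-1$ times expresses

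$$\sum_iJ_{i,N-1}\,(\nabla q_i)^{\otimes(N-1)}$$

linearly in $J=(J_{ik})_{i\le N,\;0\le k\le N-2}$, with polynomial coefficients.

The vectors $\nabla q_i$ are pairwise linearly independent. Their tensor powers above are therefore independent: to isolate the $i$th, apply $N-1$ covectors, each killing one of the other vectors but not $\nabla q_i$. Solving for the $J_{i,N-1}$ gives a system $\nabla J=AJ$ with analytic coefficients.

A solution of this system gains one local Sobolev derivative at each iteration, so it is smooth. Along lines it solves an analytic linear ODE. Thus $\varphi_i$ has an analytic representative near $q_i(s_0)$.

*Step 2: extension to entire functions.* Choose a two-dimensional plane through $s_0$ on which the projections $\alpha_i$ of $g_i-s_0$ remain pairwise independent. Identify it with $\mathbb C$, with origin $s_0$, and put $\beta_i=\bar\alpha_i$. On this plane $q_i=|u-\alpha_i|^2+d_i$ for constants $d_i$. Set $\psi_i(t)=\varphi_i(t+d_i)$. The identity

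$$\sum_i\psi_i(p_i(u,v))=0,\qquad p_i=(u-\alpha_i)(v-\beta_i), \tag{6}$$

holds for $v=\bar u$ near $0$, hence on a neighbourhood of $0$ in $\mathbb C^2$.

Now let $J_{ik}=\psi_i^{(k)}\circ p_i$, and apply $\partial_u^l\partial_v^{N-1-l}$ to (6) for $0\le l<N$. The coefficients of the $J_{i,N-1}$ form a homogeneous Vandermonde matrix. Its determinant is $\pm\prod_{j<k}\Delta_{jk}$, where

$$\Delta_{jk}=(\beta_k-\beta_j)u+(\alpha_j-\alpha_k)v+\beta_j\alpha_k-\beta_k\alpha_j .$$

Pairwise independence gives $\Delta_{jk}(0,0)\ne0$. For fixed small $v$, the vector $J(\cdot,v)$ therefore solves a linear ODE with rational coefficients. Its finite poles lie among the roots $u_{jk}(v)$ of the $\Delta_{jk}$.

The map $p_i(\cdot,v)$ is an affine bijection of $\mathbb C$. So the germ of $\psi_i$ at $|\alpha_i|^2$ continues analytically along every path that avoids the finite set

$$S_i(v)=\{p_i(u_{jk}(v),v):j<k\}.$$

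Each $u_{jk}$ is a nonconstant affine function of $v$, so each listed point is a polynomial of degree two in $v$. We can thus choose a small $v$ with $S_i(v)\cap S_i(0)=\emptyset$.

Suppose the Taylor series of $\psi_i$ had a finite radius of convergence. Each point of the boundary circle avoids one of these two sets, and can be reached through the disc along a path avoiding that set. Every boundary point would then be regular, which is impossible. Hence every $\psi_i$ is entire, and (6) holds on $\mathbb C^2$.

*Step 3: polynomial growth.* The functions $K_{ik}=u^kJ_{ik}$ satisfy

$$u\partial_uK_{ik}=kK_{ik}+(v-\beta_i)K_{i,k+1},\qquad \partial_vK_{ik}=(1-\alpha_i/u)K_{i,k+1}.$$

Apply $(u\partial_u)^l\partial_v^{N-1-l}$ to (6) and set $v=0$. All coefficients are polynomials in $1/u$. The coefficient of $K_{i,N-1}$ tends to $(-\beta_i)^l$ as $u\to\infty$, and this limiting matrix is invertible because the $\beta_i$ are distinct.

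So $K=(K_{ik})_{k\le N-2}$ satisfies $\|u\partial_uK\|\le C\|K\|$ for large $|u|$. Grönwall's inequality along rays gives $\|K\|=O(|u|^C)$. Since $K_{i0}=\psi_i(-\beta_i(u-\alpha_i))$, Liouville's theorem shows that $\psi_i$ is a polynomial. □

### A.B LIMITS OF NEARLY CORRECT PREDICTORS

Let $V$ be the smallest linear subspace containing $\hat e$ almost surely. Call an atom of the goal law *essential* if the other goals lie almost surely in a proper subspace of $V$.

> **Proposition 1: Limiting costs are polynomial**
>
> Suppose no atom is essential and $\mathsf{mis}(w_j)\to0$. There are a subsequence, scales $\kappa_j>0$, candidates $a_j$ and a nonconstant polynomial map $\Lambda:\mathbb R^n\to V$ such that, for almost every goal,
>
> $$\frac{y_j(a)-y_j(a_j)}{\kappa_j}\to\langle\Lambda(s),\hat e\rangle=\varphi(q_g(s))\quad\text{almost surely}. \tag{7}$$
>
> Here $\varphi$ is a polynomial that depends on the goal and is nondecreasing on $q_g(\Omega)$.

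*Proof. Step 1: normalisation.* Pass to a subsequence along which the misranking rate, conditional on the goal, tends to zero for almost every goal. Call such goals good if also $\hat e\in V$.

Let $L_j(a)$ be the orthogonal projection of $(\|w_j(a)\|^2,-2w_j(a))$ onto $V$. Then $y_j(a)=\langle L_j(a),\hat e\rangle+\|e\|^2$. Let $\kappa_j$ be a median of $\|L_j(a)-L_j(a')\|$. It is eventually positive, since ties count as errors in (1). By Fubini's theorem there is an $a_j$ for which $\Lambda_j=(L_j-L_j(a_j))/\kappa_j$ satisfies

$$\mathbb P(\|\Lambda_j(a)\|\le1)\ge\tfrac12,\qquad \mathbb P(\|\Lambda_j(a)-\Lambda_j(a')\|\ge1)\ge\tfrac12. \tag{8}$$

*Step 2: a finite set of goals.* Draw an infinite i.i.d. sequence of goals. Almost surely they are all good, and different goals have different positions, by Assumption 1(iv). As no atom is essential, the vectors $\hat e$ still span $V$ after all copies of any one goal are deleted.

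Choose a basis from the sequence. For each basis element, add a finite spanning set that avoids it. This gives good goals $(e_i,g_i)_{i\le N}$ with distinct positions, such that the $\hat e_i$ span $V$ and each lies in the span of the others.

*Step 3: monotone limits.* Put $Y_{ij}=\langle\Lambda_j(a),\hat e_i\rangle$. Along a further subsequence, the law of $(q_i(s),Y_{ij})$ converges on $\mathbb R\times[-\infty,\infty]$ for each $i$.

The condition "$t<t'$ and $y>y'$" is open, and its probability for two independent draws tends to zero. So the support of the limit contains no such pair. Since $q_i(s)$ has no atoms, the limit is carried by the graph of a nondecreasing function $\varphi_i:I_i\to[-\infty,\infty]$. This function is continuous off a countable set, so $Y_{ij}\to\varphi_i(q_i(s))$ in probability.

*Step 4: the limits are finite.* Let $I_i'$ be the interior of the interval on which $\varphi_i$ is finite, and let $O=\{s\in\Omega:q_i(s)\in I_i'\text{ for all }i\}$. This set is open, and it is nonempty by (8).

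Consider the finitely many spheres $\{q_i=t\}$, where $t\in I_i$ is an endpoint of $I'_i$. Remove their pairwise intersections and the centres $g_i$ from $\Omega$. These closed submanifolds have codimension at least two, so the remainder $\Omega^\circ$ is connected.

If $O\not\supseteq\Omega^\circ$, then $O$ has a boundary point in $\Omega^\circ$. It lies on exactly one of the spheres, say one centred at $g_i$. Near this point, $\varphi_i\circ q_i$ is infinite on one side of the sphere, while all other $\varphi_k\circ q_k$ are finite. But $Y_{ij}$ is a fixed linear combination of the other $Y_{kj}$, a contradiction. Hence every $\varphi_i$ is finite on $I_i$.

*Step 5: the limits are polynomial.* Each $\varphi_i\circ q_i$ is almost everywhere a linear combination of the others, so $\varphi_i$ is a polynomial by Lemma 1. Since the $\hat e_i$ span $V$, the vectors $\Lambda_j(a)$ converge in probability to a polynomial $\Lambda(s)$. A subsequence converges almost surely, and $\Lambda$ is nonconstant by (8).

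For any good goal, put $f=\langle\Lambda,\hat e\rangle$. Then $q_g(s)<q_g(s')$ implies $f(s)\le f(s')$, first for almost all pairs in $\Omega$ and then, by continuity, for all. Thus $f$ is constant on the level sets of $q_g$ in $\Omega$. Its derivatives along rotations about $g$ vanish on $\Omega$, and hence identically. A polynomial invariant under these rotations is a polynomial in $q_g$. □

**Extracting a probe.** The polynomials in (7) have even degree and the goals span $V$, so $\deg\Lambda=2D$ for some $D\ge1$. Write $\varphi(t)=ct^D+\cdots$. Then

$$\langle\Lambda(s),\hat e\rangle=c\|s\|^{2D}-2Dc\,\|s\|^{2D-2}\langle g,s\rangle+(\text{terms of degree}\le2D-2). \tag{9}$$

Every coefficient on the left is linear in $\hat e$. Hence there is a matrix $H$ with

$$H\hat e=c\,\hat g\ \text{ almost surely},\qquad\mathbb P(c\ne0)>0. \tag{10}$$

If $\Omega$ is unbounded, then $\varphi$ is nondecreasing on a half-line, so $c\ge0$.

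Statement (10), with $c\ge0$, also holds when there is an essential atom $(e_0,g_0)$. Take a linear functional $c$ that equals $1$ at $\hat e_0$ and vanishes on the other goals, and set $H\hat e=c(\hat e)\hat g_0$.

### A.C PROOF OF THEOREM 1

> **Lemma 2: Realising a probe**
>
> Let $H$ be a probe and let $\chi(a)\in\mathbb R^{n+1}$ be measurable. There are predictors $w_j$ whose costs converge pointwise to $\langle\chi(a),H\hat e\rangle$, after subtracting a function of $e$ and rescaling by a positive number. If $\chi\in L^4$, then $w_j\in L^4$ and the convergence holds in $L^2$ for each $e$.

*Proof.* Since $m\ge n+1$, we can choose $H_j\to H$ whose last $m$ columns form a matrix $G_j$ of rank $n+1$. Then $H_j\hat e=G_j(e-v_j)$ for some $v_j$. For $w_j=v_j-G_j^\top\chi/(2j)$,

$$j\big(y_j-\|v_j-e\|^2\big)=\langle\chi,H_j\hat e\rangle+\|G_j^\top\chi\|^2/(4j).\qquad\square$$

*Proof of Theorem 1.* (i) Take $\chi=(\|s\|^2,-2s)$. Where $c>0$, the limiting cost is $c\,q_{b/c}(s)$ plus a constant. Strictly correct comparisons persist under pointwise convergence, so for every $H$,

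$$\mathsf{mis}^*\le\mathbb P\big[c\le0\ \text{ or }\ (q_{b/c}(s)-q_{b/c}(s'))(q_g(s)-q_g(s'))\le0\big]. \tag{11}$$

If $\mathsf{err}_+=0$, there are probes with $\mathbb P(c>0)\to1$ and $b/c\to g$ in probability. Since $q_g(s)\ne q_g(s')$ almost surely, the right side tends to zero.

(ii) and (iii). Obtain $H_1$ from (10). If $\{c=0\}$ has positive probability, condition the goal law on it. Assumption 1 and repairability persist, while $\dim V$ strictly decreases.

Repeating gives $H_1,\dots,H_r$ with $r\le m+1$. For almost every goal, the first nonzero vector among the $H_k\hat e$ exists and equals $c\hat g$ with $c\ne0$. Moreover $c>0$ if $\Omega$ is unbounded.

As $\eta\downarrow0$, the output of the probe $\sum_k\eta^kH_k$ tends to $g$ almost surely, and its denominator eventually has the sign of $c$. Dominated convergence finishes the proof. □

### A.D PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Sufficiency is Theorem 1(i). For necessity, the goal law has no atoms, so Proposition 1 applies. By Assumption 1(iv), $g$ is not constant. The coefficient $c$ in (9) is a nonzero linear form in $\hat e$, so $c\ne0$ almost surely.

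Suppose $D\ge2$. The part of (9) of degree $2D-2$ is

$$\|s\|^{2D-4}\big(2D(D-1)\,c\,\langle g,s\rangle^2+c'\|s\|^2\big)$$

for some scalar $c'$. The quadratic form in brackets depends linearly on $\hat e$. Evaluate it at a vector $\zeta\in\mathbb C^n$ with $\sum_k\zeta_k^2=0$. This shows that $\ell_2=c\,(g\cdot\zeta)^2$ is a linear form in $\hat e$. By (10), so is $\ell_1=c\,(g\cdot\zeta)$.

The identity $\ell_1^2=c\,\ell_2$ holds for Lebesgue-almost every $e$, hence as an identity of quadratic forms. So $c$ divides $\ell_1$, and $g\cdot\zeta$ is constant. Such vectors $\zeta$ span $\mathbb C^n$, which makes $g$ constant, a contradiction.

Thus $D=1$, and monotonicity of $\varphi$ gives $c\ge0$. An affine function that is nonnegative almost everywhere on $\mathbb R^m$ is constant. So $c$ is a positive constant, and (10) makes $g$ affine in $e$. □

*Proof of Corollary 2.* Here $V=\mathbb R^{m+1}$. Run the proof of Proposition 1 on the constant sequence $w_j=w$, with $\kappa_j$ and $a_j$ constant. It shows that $w$ is a polynomial in $s$, of some degree $D\ge1$.

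Every cost $\|w-e\|^2$ then has degree $2D$, and its terms of degree above $D$ do not depend on the goal. In particular, $c$ in (9) is a positive constant. The term of degree $2D-1$ in (9) does depend on the goal, so $2D-1\le D$ and $D=1$.

Write $w=w_0+Ws$. Comparing coefficients gives $W^\top W=cI$ and $W^\top(e-w_0)=cg$. Take $\kappa=\sqrt c$ and $U=W/\kappa$. □

### A.E PROOF OF THEOREM 2

Put $\theta=(s-s')/\|s-s'\|$ and $t=\langle\theta,s+s'\rangle/2$. These are independent, $\theta$ is uniform on the sphere, and $t$ has density $\pi^{-1/2}\exp(-t^2)$. The outcome $s$ is the closer one exactly when $\langle\theta,g\rangle>t$. Also,

$$1-R^2=\mathbb E_\theta\min_v\mathbb E\big(\langle\theta,g\rangle-\langle v,e\rangle\big)^2. \tag{12}$$

*Upper bound.* Use (11) with the best linear probe $A$. An error requires $t$ to lie between $\langle\theta,g\rangle$ and $\langle\theta,Ae\rangle$. This has probability at most $\pi^{-1/2}\,\mathbb E|\langle\theta,g-Ae\rangle|\le\sqrt{(1-R^2)/\pi}$.

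*Lower bound.* Let $\mathsf{mis}(w)\le M$ with $0<M\le1$. Below, $C$ denotes absolute constants and $\gamma$ the standard normal density. Define

$$\delta(\theta,t)=\min_{\|u\|=1}\mathbb P\big(\{\langle\theta,g\rangle>t\}\,\triangle\,\{\langle u,e\rangle>t\}\big),$$

and let $u(\theta,t)$ be a minimiser. For fixed candidates, $\{e:y(a)<y(a')\}$ is a half-space or is empty. Replacing it by a nested half-space of the correct probability at most doubles its error. Hence $\mathbb E\,\delta(\theta,t)\le2M$.

Fix orthonormal $\theta,\theta^\perp$ and numbers $t_\pm\in[-1,1]$. Put

$$\theta_\pm=(\theta\pm\theta^\perp)/\sqrt2,\qquad u_\pm=u(\theta_\pm,t_\pm),\qquad\delta_0=\delta(\theta_+,t_+)+\delta(\theta_-,t_-).$$

Let $\Psi(t,t',r)$ be the probability that two jointly normal standard variables with correlation $r$ exceed $t$ and $t'$. Its derivative in $r$ is their joint density at $(t,t')$ (Plackett, 1954). So $\Psi$ increases in $r$, and

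$$\partial_r\Psi\ge(2\pi)^{-1}\exp\big(-(|t|+1)^2\big)\qquad\text{for }0\le r\le2^{-1/2},\ |t'|\le1 .$$

Write $u=u(\theta,t)$ and $\delta=\delta(\theta,t)$. Comparing intersections of half-spaces in $g$ with those in $e$ gives

$$|\Psi(t,t_\pm,\langle u,u_\pm\rangle)-\Psi(t,t_\pm,2^{-1/2})|\le\delta+\delta_0,$$

$$|\Psi(t_+,t_-,\langle u_+,u_-\rangle)-\Psi(t_+,t_-,0)|\le\delta_0 .$$

The vector $v=(u_++u_-)/\sqrt2$, which does not depend on $t$, therefore satisfies

$$\|v\|^2\le\min(2,\,1+C\delta_0),\qquad\langle u,v\rangle\ge1-C\exp\big((|t|+1)^2\big)(\delta+\delta_0).$$

Let $X=\langle\theta,g\rangle$ and $W=\langle v,e\rangle$. Since $W$ is centred, $\mathbb E[XW]=\int\mathbb E[W\mathbf 1_{X>t}]\,dt$. The integrand is at least $\gamma(t)\langle u,v\rangle-\sqrt{2\delta}$, by Cauchy–Schwarz. It is also at least $-\sqrt2\,\gamma(t)$, because a lower tail of $W$ minimises the integral of $W$ among events of given probability.

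Use the first bound for $|t|\le T$ and the second elsewhere. This gives

$$\mathbb E(X-W)^2\le C\delta_0+C\exp(-T^2/2)+C\int_{-T}^T\Big(\exp(T^2/2+2T)(\delta+\delta_0)+\sqrt\delta\Big)dt .$$

Average over a uniform orthonormal pair and uniform $t_\pm\in[-1,1]$. Each $\theta_\pm$ is uniform, so $\mathbb E\delta_0\le CM$. Also $\mathbb E\int_{-T}^T\delta\,dt\le C\exp(T^2)M$. By (12),

$$1-R^2\le C\Big(\exp(-T^2/2)+\exp(3T^2/2+2T)\,M+\sqrt{T\exp(T^2)M}\Big).$$

Choose $T$ with $\exp(-T^2/2)=M^{1/5}$. The three terms become $M^{1/5}$, $\exp(2T)M^{2/5}$ and $\sqrt T\,M^{3/10}$. Each is at most $CM^{1/5}$. □

### A.F PROOF OF THEOREM 3

If $N\le m+1$, generic embeddings are affinely independent. An affine probe then interpolates the positions, and Theorem 1(i) applies.

Let $N>m+1$. Discard the null set of configurations in which some $m+1$ of the $\hat e_i$, or some $n+1$ of the $\hat g_i$, are dependent. Call $H\ne0$ *compatible* if $H\hat e_i\in\mathbb R\hat g_i$ for all $i$. This amounts to $nN$ linear equations in $H$. By (10), every repairable configuration has a compatible $H$.

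A compatible $H$ has rank $n+1$. Indeed, suppose its rank is $r\le n$. Its kernel contains at most $m+1-r$ of the $\hat e_i$, and its range at most $r$ of the $\hat g_i$. This forces $N\le m+1$.

Put $d=(n+1)(m+1)-1$. Let $Z_k$ be the semialgebraic set of pairs consisting of a configuration and a compatible $H$, taken up to scale, that annihilates exactly $k$ of the $\hat e_i$. Given $H$, an annihilated goal has at most $(m-n-1)+n$ free parameters, and any other goal has $m$. Hence

$$\dim Z_k\le d+Nm-k .$$

If $nN>d$, all these dimensions are below $N(m+n)$. The repairable configurations then form a null set.

If $nN\le d$, every configuration has a projective space of compatible matrices of dimension at least $d-nN$. Suppose the projection of $Z_0$ to configurations were null. Then $\bigcup_{k\ge1}Z_k$ would have dimension at least $N(m+n)+d-nN=d+Nm$, which is impossible.

So the rational map $(e_1,\dots,e_N,H)\mapsto(e_i,b_i/c_i)_{i\le N}$, where $H\hat e_i=(c_i,b_i)$, has an image of positive measure. By Sard's theorem its differential is onto somewhere. By rationality it is onto on a dense set, which includes a point with all $c_i>0$. The image of a small neighbourhood of that point is an open set of configurations with $\mathsf{err}_+=0$. These are repairable. □

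### A.G PROOF OF THEOREM 4

For a fixed goal, write $q=q_g(s)$, and let primes refer to the second candidate. For a score $Y(a)\in L^2$, set

$$\mathcal J(Y)=2\,\mathbb E\big[\operatorname{softplus}(Y-Y')\mathbf 1_{q<q'}\big].$$

Then $\mathcal L_{\rm rank}$ is the average over goals of $\mathcal J$ at the standardised cost. The functional $\mathcal J$ is convex, Lipschitz on $L^2$ and bounded on the unit ball. Its gradient is

$$\nabla\mathcal J(Y)=2\big(\mathbb E'\sigma(Y-Y')-F(q)\big), \tag{13}$$

where $\sigma$ is the logistic function and $F$ is the distribution function of $q$. The gradient has mean zero and absolute value at most $2$. If $Y$ is strictly increasing in $q$, then

$$\langle\nabla\mathcal J(Y),Y\rangle=-\mathbb E\big[|Y-Y'|\,\sigma(-|Y-Y'|)\big]<0. \tag{14}$$

*(i)* By weak compactness, $\mathcal J$ attains its minimum on $\{\mathbb EY=0,\ \mathbb EY^2\le1\}$. By (13), each minimiser satisfies

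$$\mathbb E'\sigma(Y-Y')+\mu Y=F(q)$$

for a multiplier $\mu\ge0$. The left side is a strictly increasing function of $Y$, so $Y$ is strictly increasing in $q$. Then (14) gives $\mu>0$. Hence $\mathbb EY^2=1$ and $|Y|\le1/\mu$.

Choose such a minimiser $Y_i$ for each goal. By affine independence, there is a unique $p(a)$ in the affine hull of the $e_i$ for which $r(a)=\|p(a)-e_i\|^2-Y_i(a)$ does not depend on $i$. Both $p$ and $r$ are bounded. As there are at most $m$ goals, the hull has a unit normal $\nu$.

For large $K$, the predictor $w=p+\sqrt{K-r}\,\nu$ has costs $Y_i+K$. It minimises the loss of every goal simultaneously. Every minimiser of $\mathcal L_{\rm rank}$ must do the same, and therefore ranks correctly.

*(ii)* Let $\tau_g^2=\operatorname{Var}_s q_g(s)=2n+4\|g\|^2$, and let $\mathcal L_0$ be the value of (5) for the costs $q_g$.

First we show that $\mathsf{mis}(w_j)\to0$ implies $\liminf\mathcal L_{\rm rank}(w_j)\ge\mathcal L_0$. Pass to a subsequence attaining the limit inferior. By Proposition 1 and the proof of Corollary 1, along a further subsequence,

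$$(y_j-y_j')/\kappa_j\to c\,(q-q')\quad\text{almost surely, with }c>0 .$$

Fatou's lemma gives $\liminf\tau_j/\kappa_j\ge c\,\tau_g$ for almost every goal. On $\{q<q'\}$ the limiting numerator is negative, so $\liminf(y_j-y_j')/\tau_j\ge(q-q')/\tau_g$. A second application of Fatou's lemma proves the claim.

Next we show that $\inf\mathcal L_{\rm rank}<\mathcal L_0$. Let $B=\mathbf 1_{\|s\|>K}$ with $K^2>n$, and consider the costs $q_g-\eta B$. Apply Lemma 2 with $\chi=(\|s\|^2-\eta B,-2s)$ and $H\hat e=\hat g$. By bounded convergence over goals, the loss of these costs is a limit of losses of predictors.

Let $Y_\eta$ be the standardised cost. At $\eta=0$,

$$\partial_\eta Y_\eta=\frac{-(B-\mathbb EB)+Y_0\,\mathbb E[Y_0B]}{\tau_g},\qquad \mathbb E[Y_0B]=\frac{\mathbb E[(\|s\|^2-n)B]}{\tau_g}\ge\frac{(K^2-n)\,\mathbb EB}{\tau_g}.$$

Let $-\mu_g<0$ be the value of (14) at $Y_0$. Then

$$\partial_\eta\mathcal J(Y_\eta)\big|_{\eta=0}\le\mathbb EB\,\Big(\frac2{\tau_g}-\frac{(K^2-n)\,\mu_g}{\tau_g^2}\Big).$$

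Since $\tau_g\ge2$, the difference quotients are bounded uniformly in $g$, so we may average over goals. The average is negative for large $K$. Hence $\inf\mathcal L_{\rm rank}<\mathcal L_0$.

If no $\delta$ as in the statement existed, some minimising sequence would have $\mathsf{mis}(w_j)\to0$. The two claims together exclude this. □
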